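\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\A}{\mat{A}}
\newcommand{\mC}{\mat{C}}
\newcommand{\mF}{\mat{F}}
\newcommand{\ve}{\mat{e}}
\newcommand{\azero}{\boldsymbol{\alpha}}
\newcommand{\ainf}{\boldsymbol{\beta}}
\newcommand{\sstar}{\Sigma^\star}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cAi}{\mathcal{A}_{\infty,p,r}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\hfR}{\widehat{\mathfrak{R}}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\hfL}{\widehat{\mathfrak{L}}}

\title{Generalization Bounds for Weighted Automata\\ with Arbitrarily Many States}
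\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how well a weighted automaton generalizes when its weights
have norm at most $r$ and its number of states is unrestricted. We use the
norms of Balle and Mohri, which are indexed by conjugate exponents $p$ and
$q$. Let $k$ be the size of the alphabet and $\rho = 1/(2+\max\{p,q\})$. For
$r = k^{-\theta} < 1$, we prove that the worst-case Rademacher complexity and
the minimax excess risk with $m$ examples are both of order
$m^{-\min\{2\theta,\,\theta+\rho,\,1/2\}}$, up to a logarithm at the
transition points. For $r = 1$ and $1 < p < \infty$, we prove that the
fat-shattering dimension on strings of length at most $L$, at a small
constant margin, is of order $k^{L/2}$: the square root of the number of
strings. We also identify a data-dependent term that determines the
empirical Rademacher complexity of every sample, up to a factor polynomial
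in $L$ and $\log m$.
\end{abstract}

\section{Introduction}

A weighted finite automaton (WFA) assigns a real number to a string by
multiplying one matrix per symbol. WFAs include deterministic and
probabilistic automata, and they are the hypotheses returned by spectral
learning algorithms \cite{hsu,bm12}.

Balle and Mohri \cite{bm16} proved algorithm-independent generalization
bounds for three families of WFAs, obtained by constraining the norm of the
weights, of the computed function, or of its Hankel matrix. Their bounds for
the last two families hold for automata of any size. The first family,
$\cA_{n,p,r}$, is different. It fixes the number of states $n$ as well as the
radius $r$, and it is analyzed by counting parameters. For $r=1$, an alphabet
of size $k$ and $m$ examples, the leading term of their bound is
$\sqrt{k n^2 \log m / m}$. This does not depend on the exponent $p$ of the
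norm, and it gives no information once there are more parameters than
examples.

We ask what the constraint on the weights achieves by itself. In other words,
what is the complexity of $\cAi = \bigcup_n \cA_{n,p,r}$? Every function in
this class satisfies $|f(x)| \leq r^{|x|+2}$. With unlimited states, one
might expect that any values obeying this inequality can be memorized. For
$r = k^{-\theta}$ this would lead to the rate $m^{-\min\{\theta,1/2\}}$, and
for $r=1$ to a capacity of $k^L$ on strings of length $L$.

We show that this expectation is right only for $p \in \{1,\infty\}$. Let $q$
be conjugate to $p$ and let $\rho = 1/(2+\max\{p,q\})$. For
$r = k^{-\theta}<1$, the optimal rate has three phases:
\begin{equation*}
m^{-2\theta} \ \text{ if } \theta < \rho, \qquad
m^{-\theta-\rho} \ \text{ if } \rho < \theta < \tfrac12 - \rho, \qquad
m^{-1/2} \ \text{ if } \theta > \tfrac12 - \rho \enspace.
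\end{equation*}
For the spectral norm the middle phase is empty, and the threshold for the
rate $m^{-1/2}$ is $k r^4 = 1$ instead of $k r^2 = 1$. For $r = 1$ and
$1<p<\infty$, the fat-shattering dimension at a small margin $\gamma$ is of
order $\min\{k^L,\, k^{L/2}\gamma^{-1/(2\rho)}\}$. These estimates are tight
up to constants. The lower bounds on the rates hold for every learning
algorithm, and they already hold with $5m$ states.

The upper bounds come from cutting each sample string into a prefix and a
suffix, a device used in \cite{bm16} for Hankel norms. There, collisions
among prefixes and suffixes make the bound larger. Here they make it smaller,
and we prove that they are essentially the only obstacle to memorization. The
main technical step is a dimension-free decomposition of the matrices that
factor through $\ell_p$ (Lemma~\ref{lem:decomp}), which replaces
Grothendieck's inequality when $p \neq 2$.

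\paragraph{Related Work.}
We know of no earlier analysis of the complexity of $\cAi$. When $kr^2<1$,
this class lies in an $\ell_2$ ball of functions, and the rate $m^{-1/2}$
follows from \cite{bm16}. The bound of R\'acz et al.\ \cite{racz} for stable
linear parameter-varying systems rests on a similar square-summability
assumption, and Mohri \cite{mohri26} applies the Hankel-norm bound to recent
sequence models. Bounds that depend on the weights of a model and not on its
size are a classical theme for neural networks \cite{bartlett,grs}.

Several of our ingredients have antecedents. For $p=2$, the matrix estimate
in Section~\ref{sec:upper} is a weighted form of the max-norm bound of Srebro
and Shraibman \cite{ss}, which also rests on Grothendieck's inequality. For
$p \neq 2$, our decomposition uses sampling at several scales and signed
hashing, two ideas from sketching \cite{ako,ccf}. The asymmetry that we find
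between prefixes and suffixes parallels the one found by Andoni, B{\l}asiok
and Filtser \cite{abf} for the one-way communication complexity of $\ell_p$
inner products. Hoza, Pyne and Vadhan \cite{hpv} showed that a random
generator needs seed length $\Omega(L \log k)$ to fool permutation branching
programs of unbounded width with one accepting state. The case $\lambda=1$ of
our Lemma~\ref{lem:shatter}, which compares the two halves of a string, is in
essence their idea. Finally, the decomposition of a matrix $h(uv)$ into a row
part and a column part is familiar from the theory of multipliers on groups
\cite{pisier95}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:class}
introduces the class. Section~\ref{sec:data} contains the data-dependent
bounds and Section~\ref{sec:free} the distribution-free ones.
Section~\ref{sec:learn} states the resulting learning guarantees.

\section{Preliminaries}
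\label{sec:prelim}

\subsection{Weighted Automata}

Throughout, $\Sigma$ has $k \geq 2$ symbols and $\epsilon$ is the empty
string. A WFA with $n$ states consists of vectors $\azero,\ainf \in \R^n$ and
matrices $\A_a \in \R^{n\times n}$ for $a \in \Sigma$. It computes
$f(x) = \azero^\top \A_x \ainf$, where
$\A_{a_1 \cdots a_t} = \A_{a_1}\cdots\A_{a_t}$. For $1/p+1/q=1$, the class
$\cA_{n,p,r}$ of \cite{bm16} consists of the functions computed by $n$-state
WFAs with
\begin{equation*}
\norm{\azero}_p \leq r, \qquad \norm{\ainf}_q \leq r, \qquad
\max_a \norm{\A_a}_{q \to q} \leq r \enspace.
\end{equation*}
Here $\norm{\cdot}_{s \to q}$ is the operator norm from $\ell_s$ to $\ell_q$.
The symbols $\lesssim$ and $\asymp$ hide positive factors that depend only on
their subscripts.

\subsection{Learning Scenario}

For a sample $S = (x_1,\ldots,x_m)$ of strings, let $L_S = \max_i |x_i|$, and
let $s_x$ be the number of occurrences of $x$ in $S$. With independent
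uniform signs $\sigma_i$, the empirical and worst-case Rademacher
complexities of a class $\cF$ are
\begin{equation*}
\hfR_S(\cF) = \E\left[\sup_{f \in \cF} \frac1m \sum_{i=1}^m \sigma_i f(x_i)\right],
\qquad
\fR_{m,L}(\cF) = \sup_{S \in (\Sigma^{\leq L})^m} \hfR_S(\cF) \enspace.
\end{equation*}
We allow $L=\infty$. Replacing the signs in such an expected supremum by
standard Gaussians gives an upper bound, after multiplication by
$\sqrt{\pi/2}$. We also use Khintchine's inequalities: the sum
$\xi = \sum_i c_i\sigma_i$ satisfies $\E|\xi| \geq \norm{c}_2/\sqrt2$ and
$(\E|\xi|^q)^{1/q} \leq \sqrt q \norm{c}_2$. See \cite{lt} for these facts.

Given a loss $\ell$ and a distribution $D$ of labeled strings, we write
$\fL_D(f) = \E_{(x,z)\sim D}[\ell(f(x),z)]$, and $\hfL_S(f)$ for the
corresponding sample average. For the loss $\ell(y,z) = |y-z|$, the
\emph{minimax excess risk} is
\begin{equation*}
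\cE_{m,L}(\cF) = \inf_{\hat f} \sup_D
\left( \E[\fL_D(\hat f)] - \inf_{f \in \cF} \fL_D(f) \right) \enspace.
\end{equation*}
Here $D$ ranges over the distributions on $\Sigma^{\leq L}\times[-1,1]$, and
$\hat f$ is any predictor, not necessarily in $\cF$, computed from $m$
i.i.d.\ examples. The usual analysis of empirical risk minimization
\cite{mrt} gives
\begin{equation}
\label{eq:erm}
\cE_{m,L}(\cF) \leq 2\,\fR_{m,L}(\cF) \enspace.
\end{equation}

A set $X$ is \emph{$\gamma$-shattered} by $\cF$ if there are thresholds $z_x$
such that, for each $\tau \in \{\pm1\}^X$, some $f \in \cF$ has
$\tau_x(f(x)-z_x) \geq \gamma$ on $X$. The fat-shattering dimension
$\mathrm{fat}_{\gamma,L}(\cF)$ is the largest size of such a set
$X \subseteq \Sigma^{\leq L}$. We say that $X$ is \emph{exactly}
$\gamma$-shattered if one can always achieve $f(x) = \gamma\tau_x$ on $X$. The
next lemma is the standard argument of Assouad.

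\begin{lemma}
\label{lem:assouad}
If $\cF$ exactly $\gamma$-shatters $d \geq 1$ strings of $\Sigma^{\leq L}$,
with $\gamma \leq 1$, then
$\cE_{m,L}(\cF) \geq \frac{\gamma}{8}\min\{1,\sqrt{d/m}\}$.
\end{lemma}
\begin{proof}
Let $\eta = \frac14\min\{1,\sqrt{d/m}\}$ and draw $\tau$ uniformly. Let $x$ be
uniform on the $d$ strings, with a label in $\{\pm\gamma\}$ of mean
$\eta\gamma\tau_x$. We may clip $\hat f$ to $[-\gamma,\gamma]$. Its expected
loss at $x$ then exceeds that of $\gamma\tau_x$ by
$\eta(\gamma-\tau_x \hat f(x))$. Flipping $\tau_x$ changes the law of the
sample by at most $3\eta^2 m/d$ in relative entropy, hence by at most $1/2$ in
total variation. Therefore $\E[\tau_x \hat f(x)] \leq \gamma/2$.
\end{proof}

\section{The Class $\cAi$}
\label{sec:class}

The classes $\cA_{n,p,r}$ increase with $n$, and $\cAi$ is their union.
Transposing a WFA reverses its input and exchanges $p$ and $q$. From now on we
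therefore assume
\begin{equation*}
1 \leq p \leq 2 \leq q \leq \infty, \qquad \rho = \frac{1}{q+2} \in [0,1/4] \enspace.
\end{equation*}
Rescaling the weights shows that
\begin{equation}
\label{eq:scale}
\cA_{n,p,r} = \{ x \mapsto r^{|x|+2} f(x) \colon f \in \cA_{n,p,1}\} \enspace.
\end{equation}

\subsection{Examples}

An \emph{$\ell_q$-space} is a normed space isometric to some $\ell_q^n$. The
space $L_q$ of a finite set with the uniform probability is one, and so is an
$\ell_q$-direct sum of $\ell_q$-spaces. An element of $\cA_{n,p,1}$ is
specified by contractions $\A_a$ of an $n$-dimensional $\ell_q$-space,
together with a vector $\ainf$ and a functional $\azero$ of norm at most one.

If only strings of one length $t$ matter, the contractions may depend on the
position. Given $\ell_q$-spaces $E_0,\ldots,E_t$ and contractions
$\A_{s,a} \colon E_s \to E_{s-1}$, we work on their direct sum and put
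$\A_a(\phi_0,\ldots,\phi_t) = (\A_{1,a}\phi_1,\ldots,\A_{t,a}\phi_t,0)$. We
call such a WFA \emph{layered}. For instance, permutation branching programs
with one accepting state are layered WFAs in $\cA_{\infty,p,1}$ for every $p$.

Next let $U$ be a finite prefix-closed set. Define contractions of
$\ell_q(U)$ by $(\mat{P}_a y)(u) = y(ua)$, read as zero if $ua \notin U$. Then
\begin{equation}
\label{eq:tree}
(\mat{P}_u y)(\epsilon) = y(u) \qquad \text{for all } u \in U \enspace.
\end{equation}
Hence $\cA_{|U|,p,1}$ interpolates every $y$ with $\norm{y}_q \leq 1$. For
$p=1$ these are all the functions on $U$ bounded by one, so that
$\hfR_S(\cA_{\infty,1,r}) \asymp \frac1m\sum_x r^{|x|+2}\sqrt{s_x}$.

\section{Rademacher Complexity of $\cAi$}
\label{sec:data}

In this section, we estimate $\hfR_S(\cAi)$ for an arbitrary sample and
$p>1$. We define the relevant data-dependent term, state the result, and then
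prove its two halves.

Let $X$ be the set of distinct strings in $S$, and let $U$ and $V$ be the
sets of their prefixes and suffixes. Put $c(x) = r^{|x|+2}\sqrt{s_x}$. A
\emph{split} of $S$ chooses one decomposition $x = uv$ for each $x \in X$. Its
matrix $\mC \in \R^{U \times V}$ has $\mC(u,v) = c(uv)$ at the chosen pairs
and zeros elsewhere. Define
\begin{equation*}
\norm{\mC}_\diamond = \sum_{u \in U} \norm{\mC(u,\cdot)}_2
+ \sum_{v \in V} \norm{\mC(\cdot,v)}_p,
\qquad
\Gamma_S = \min_{\text{splits}} \norm{\mC}_\diamond \enspace.
\end{equation*}
For example, suppose that $p=2$, $r=1$ and the strings are distinct. Then a
prefix or suffix used $d$ times contributes $\sqrt d$, so $\Gamma_S$ is small
when both are heavily shared.

\begin{theorem}
\label{thm:data}
For $1<p\leq 2$, any $r>0$ and any sample $S$ of size $m$,
\begin{equation*}
\frac{1}{(L_S+1)^2\sqrt{\log (2m)}} \cdot \frac{\Gamma_S}{m}
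\ \lesssim_p\ \hfR_S(\cAi) \ \lesssim_p\
(\log (2m))^{1/q} \cdot \frac{\Gamma_S}{m} \enspace.
\end{equation*}
For $p=2$ the upper bound holds without the logarithm.
\end{theorem}

\subsection{Proof of the Upper Bound}
\label{sec:upper}

Let $\cF_p$ be the set of matrices $\mF(u,v) = \langle a_u,b_v\rangle$ in
$\R^{U\times V}$, where $\norm{a_u}_p \leq 1$ and $\norm{b_v}_q \leq 1$ in some
finite dimension. We express these in terms of simpler matrices. For
$N \geq 1$, let $\cM_N$ be the convex hull of the matrices
\begin{equation}
\label{eq:atoms}
\mF(u,v) = \tau_u\, y_v(j_u), \qquad
\tau_u \in \{\pm1\}, \quad j_u \in [N], \quad y_v \in \{\pm1\}^N \enspace.
\end{equation}
Thus each column holds a table of $N$ signs, and each row reads one position
of the tables. The set $\cM_N$ is compact, convex and symmetric. By
independent rounding, it contains the matrices \eqref{eq:atoms} with
$\tau_u, y_v(j) \in [-1,1]$. It is closed under entrywise multiplication by
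elements of $\cM_1$.

Grothendieck's inequality (see \cite{pisier12}) states that vectors of a real
Hilbert space with $\norm{\phi_u} \leq R$ and $\norm{\psi_v} \leq R'$ satisfy
\begin{equation}
\label{eq:groth}
(\langle \phi_u,\psi_v\rangle)_{u,v} \in 2RR'\,\cM_1 \enspace.
\end{equation}
In particular, $\cF_2 \subseteq 2\cM_1$. For $p<2$ we need larger tables, but
their coefficients decay.

\begin{lemma}
\label{lem:decomp}
For $1<p<2$ there is a constant $C_p$ such that every $\mF \in \cF_p$ can be
written as
\begin{equation*}
\mF = C_p \sum_{l \geq 0} 2^{-l/q}\, \mF_l
\qquad \text{with } \mF_l \in \cM_{2^l} \enspace.
\end{equation*}
\end{lemma}
\begin{proof}
For $s,t \geq 0$ we have
\begin{equation}
\label{eq:scalar}
st = \frac{1}{pq}\int_0^\infty \min\{s^p,\eta t^q\}\,\eta^{-1-1/q}\,d\eta \enspace.
\end{equation}
Indeed, when $s,t>0$, the ranges below and above $\eta = s^p/t^q$ contribute
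$pst$ and $qst$ to the integral, and $p+q=pq$.

Let $\mF(u,v) = \langle a_u,b_v\rangle$ with $a_u,b_v \in \R^n$. Equip
$\Omega = [n]\times(0,\infty)$ with the product $\nu$ of counting measure and
Lebesgue measure. For fixed $\eta>0$, put
\begin{equation*}
\phi_u(i,z) = \sgn(a_u(i))\,\mathbb{I}[z < |a_u(i)|^p], \qquad
\psi_v(i,z) = \sgn(b_v(i))\,\mathbb{I}[z < \eta|b_v(i)|^q] \enspace.
\end{equation*}
Their supports $I_u$ and $J_v$ satisfy $\nu(I_u) \leq 1$ and
$\nu(J_v) \leq \eta$. Let $\mat{B}_\eta(u,v) = \int \phi_u\psi_v\,d\nu$.
Applying \eqref{eq:scalar} to each coordinate gives
\begin{equation}
\label{eq:mix}
\mF = \frac{1}{pq}\int_0^\infty \mat{B}_\eta\,\eta^{-1-1/q}\,d\eta \enspace.
\end{equation}

We claim that $\mat{B}_\eta \in e^4\cM_N$ for every integer $N \geq \eta$.
Take a Poisson process on $\Omega\times[N]$ whose intensity is the product of
$\nu$ and the uniform probability on $[N]$. Give each point an independent
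uniform sign, and define a random matrix of the form \eqref{eq:atoms} as
follows.
\begin{itemize}
\item If $I_u\times[N]$ contains exactly one point $(\omega,j)$, let $j_u=j$
and let $\tau_u$ be $\phi_u(\omega)$ times the sign of that point. Otherwise
let $\tau_u=0$ and $j_u=1$.
\item If $J_v\times\{j\}$ contains exactly one point $(\omega',j)$, let
$y_v(j)$ be $\psi_v(\omega')$ times the sign of that point. Otherwise let
$y_v(j)=0$.
\end{itemize}
The average of $\tau_u y_v(j_u)$ over the signs vanishes unless the two points
coincide. They coincide at $(\omega,j)$ exactly when $\omega \in I_u \cap J_v$
and this is the only point of the process in
$(I_u\times[N])\cup(J_v\times\{j\})$. This set has intensity
\begin{equation*}
\mat{W}(u,v) = \nu(I_u) + \frac{\nu(J_v)}{N} - \frac{\nu(I_u\cap J_v)}{N} \enspace.
\end{equation*}
Integrating over $(\omega,j)$ yields
\begin{equation*}
\E[\tau_u\, y_v(j_u)] = \mat{B}_\eta(u,v)\, e^{-\mat{W}(u,v)} \enspace.
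\end{equation*}
The matrix on the left is in $\cM_N$. It therefore suffices to show that the
matrix with entries $e^{\mat{W}(u,v)}$ is in $e^4\cM_1$. The rank-one factor
$e^{\nu(I_u)}e^{\nu(J_v)/N}$ is in $e^2\cM_1$. By \eqref{eq:groth} for
indicator functions, the matrix $\nu(I_u\cap J_v)/N$ is in $2\cM_1$. Expanding
the exponential entrywise shows that the factor $e^{-\nu(I_u\cap J_v)/N}$ is in
$e^2\cM_1$. This proves the claim.

For $l \geq 1$, the claim shows that the range $2^{l-1}<\eta\leq2^l$
contributes an element of $e^4 2^{-(l-1)/q}\cM_{2^l}$ to the integral in
\eqref{eq:mix}. For $\eta \leq 1$, \eqref{eq:groth} gives
$\mat{B}_\eta \in 2\sqrt\eta\,\cM_1$, and $\int_0^1\eta^{-1/2-1/q}\,d\eta$ is
finite because $q>2$.
\end{proof}

For a set $\cM$ of matrices, a nonnegative matrix $\mC$ and independent
standard Gaussians $g_{uv}$, write
\begin{equation*}
G(\mC,\cM) = \E\left[\sup_{\mF\in\cM} \sum_{u,v} g_{uv}\,\mC(u,v)\,\mF(u,v)\right] \enspace.
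\end{equation*}

\begin{lemma}
\label{lem:tables}
$G(\mC,\cM_N) \leq 2\sqrt{\log(2N)}\sum_u\norm{\mC(u,\cdot)}_2
+ 2\sqrt N\sum_v\norm{\mC(\cdot,v)}_2$.
\end{lemma}
\begin{proof}
We use the Sudakov--Fernique inequality \cite{lt}: if two centered Gaussian
processes have the same finite index set, and all increments of the first have
variance at most those of the second, then the expected maximum of the first
is at most that of the second. Index the process in $G(\mC,\cM_N)$ by the
parameters in \eqref{eq:atoms}. Between two choices of parameters, its
increment has variance at most
\begin{equation*}
4\sum_u \norm{\mC(u,\cdot)}_2^2\,\mathbb{I}[(\tau_u,j_u)\neq(\tau'_u,j'_u)]
+ 4\sum_v \norm{\mC(\cdot,v)}_2^2\,\mathbb{I}[y_v\neq y'_v] \enspace.
\end{equation*}
This is exactly the variance of the increment of
\begin{equation*}
\sqrt2\sum_u\norm{\mC(u,\cdot)}_2\, g'_{u,\tau_u,j_u}
+ \sqrt2\sum_v\norm{\mC(\cdot,v)}_2\, g''_{v,y_v} \enspace,
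\end{equation*}
where $g'$ and $g''$ are independent standard Gaussians. The terms of this
sum can be maximized separately, and the maximum of $M$ standard Gaussians has
mean at most $\sqrt{2\log M}$.
\end{proof}

For a nonnegative vector $w$ with sorted entries $w_1\geq w_2\geq\cdots$,
padded with zeros, put $\norm{w}_{[p]} = \sum_i i^{-1/q}w_i$ if $p<2$, and
$\norm{w}_{[2]} = \norm{w}_2$.

\begin{lemma}
\label{lem:split}
For $1<p\leq2$, the matrix $\mC$ of any split of $S$ satisfies
\begin{equation*}
m\,\hfR_S(\cAi) \lesssim_p \sum_u\norm{\mC(u,\cdot)}_2
+ \sum_v\norm{\mC(\cdot,v)}_{[p]} \enspace.
\end{equation*}
\end{lemma}
\begin{proof}
For $f\in\cA_{\infty,p,1}$, the matrix
$f(uv) = \langle\A_u^\top\azero,\A_v\ainf\rangle$ is in $\cF_p$. Use
\eqref{eq:scale}, replace the signs by Gaussians, and group equal strings.
This gives $m\,\hfR_S(\cAi) \leq \sqrt{\pi/2}\,G(\mC,\cF_p)$. For $p=2$ we
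conclude by \eqref{eq:groth} and Lemma~\ref{lem:tables}.

For $p<2$, Lemma~\ref{lem:decomp} gives
$G(\mC,\cF_p) \leq C_p\sum_l 2^{-l/q}G(\mC,\cM_{2^l})$. In the $l$th term, we
bound the contribution of the $2^l$ largest entries of each column by their
sum, and we apply Lemma~\ref{lem:tables} to the remaining entries. The rows
contribute at most a constant times $\sum_u\norm{\mC(u,\cdot)}_2$, since
$\sum_l 2^{-l/q}\sqrt{l+1}<\infty$. A column with sorted entries $w_i$
contributes
\begin{equation*}
\sum_{l\geq0} 2^{-l/q}\sum_{i\leq2^l}w_i
+ 2\sum_{l\geq0} 2^{l(1/2-1/q)}\Big(\sum_{i>2^l}w_i^2\Big)^{1/2} \enspace.
\end{equation*}
Exchanging the sums shows that the first term is $\lesssim_p\norm{w}_{[p]}$.
In the second, the square root is at most $\sum_{j\geq l}2^{j/2}w_{2^j}$.
Since $q>2$, that term is
$\lesssim_p\sum_j 2^{j(1-1/q)}w_{2^j} \leq 2\norm{w}_{[p]}$.
\end{proof}

Each column of $\mC$ has at most $m$ nonzero entries, so H\"older's inequality
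gives $\norm{w}_{[p]} \leq (1+\log m)^{1/q}\norm{w}_p$ for every column $w$.
The upper bound of Theorem~\ref{thm:data} follows.

\subsection{Proof of the Lower Bound}

The upper bound used a single cut of each string. An automaton must be
consistent with all cuts at once, and we construct one by duality. We need the
following result, which is used only in this subsection.

\begin{theorem}[Lata{\l}a and Strzelecka, Theorem~2 in \cite{ls}]
\label{thm:ls}
For $2\leq q<\infty$, any matrix $\mat{M}$ and independent standard Gaussians
$g_{ij}$,
\begin{equation*}
\E\norm{(g_{ij}\mat{M}(i,j))}_{2\to q} \lesssim_q
\max_i\norm{\mat{M}(i,\cdot)}_2 + \max_j\norm{\mat{M}(\cdot,j)}_q
+ \E\max_{i,j}|g_{ij}\mat{M}(i,j)| \enspace.
\end{equation*}
\end{theorem}

\paragraph{A dual certificate.}
Let $\Gamma^*$ be the minimum of $\norm{\mC}_\diamond$ over all
$\mC\in\R^{U\times V}$ such that $\sum_{uv=x}\mC(u,v) = c(x)$ for every
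$x\in X$. In such a matrix, some decomposition of each $x$ has
$\mC(u,v)\geq c(x)/(L_S+1)$. The norm is monotone in the absolute values of
the entries, so $\Gamma_S\leq(L_S+1)\Gamma^*$.

The dual unit ball of a sum of two norms is the sum of their dual unit balls.
By duality, there are thus $h\in\R^X$ and
$\mat{Y},\mat{Z}\in\R^{U\times V}$ with
\begin{gather*}
\sum_{x \in X} c(x)h(x) = \Gamma^*, \qquad
h(uv) = \mat{Y}(u,v)+\mat{Z}(u,v) \ \text{ whenever } uv\in X, \\
\max_u\norm{\mat{Y}(u,\cdot)}_2\leq1, \qquad
\max_v\norm{\mat{Z}(\cdot,v)}_q\leq1 \enspace.
\end{gather*}
Call a decomposition $(u,v)$ of $x$ a \emph{row cut} if
$|h(x)|\leq2|\mat{Y}(u,v)|$, and a \emph{column cut} otherwise. At a column
cut, $|h(x)|\leq2|\mat{Z}(u,v)|$.

Let $X_0$ be the set of $x \in X$ for which $(\epsilon,x)$ is a row cut or
$(x,\epsilon)$ is a column cut. Since $q \geq 2$, the restriction of $h$ to
$X_0$ has $\ell_q$ norm at most $4$. For every other $x$, the leftmost cut is a
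column cut and the rightmost is a row cut. We can therefore fix a
decomposition $x=uav$, with $a\in\Sigma$, such that $(u,av)$ is a column cut
and $(ua,v)$ is a row cut. Set $\mat{M}_a(u,v) = |h(x)|$ for these triples, and
let all other entries of the matrices $\mat{M}_a\in\R^{U\times V}$ be zero.
Each nonzero entry satisfies
\begin{equation*}
\mat{M}_a(u,v) \leq 2\min\{|\mat{Y}(ua,v)|,\ |\mat{Z}(u,av)|\} \enspace.
\end{equation*}
Hence the rows of $\mat{M}_a$ have $\ell_2$ norm at most $2$, and its columns
have $\ell_q$ norm at most $2$.

Let $(\tau_x)_{x\in X}$ be independent uniform signs. Obtain $\mat{T}_a$ from
$\mat{M}_a$ by multiplying each nonzero entry $(u,v)$ by $\tau_{uav}$. The
block-diagonal matrix $\bigoplus_a\mat{T}_a$ has at most $m$ nonzero entries,
and their signs are independent. By Theorem~\ref{thm:ls} and Markov's
inequality, with probability at least $1/2$,
\begin{equation}
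\label{eq:good}
\max_a\norm{\mat{T}_a}_{2\to q}\leq\kappa,
\qquad\text{where } 1\leq\kappa\lesssim_p\sqrt{\log(2m)} \enspace.
\end{equation}

\paragraph{The automaton.}
Fix signs satisfying \eqref{eq:good}. Let $E = L_q(\{\pm1\}^V)$, with
coordinate functions $\chi_v$. The map
$\mat{Q}\phi = (\E[\phi\chi_v])_{v\in V}$ is a contraction from $E$ to
$\ell_2(V)$, by Bessel's inequality and $q\geq2$. The partial injection
$v\mapsto av$ extends to a permutation of $V$. This permutation induces an
isometry $\mat{R}_a$ of $E$ with $\mat{R}_a\chi_v = \chi_{av}$ whenever
$av\in V$. With $\delta = 1/(L_S+1)$, define contractions of
$\ell_q(U)\oplus_q E$ by
\begin{equation*}
\A_a = \frac{1}{1+\delta}
\begin{bmatrix}
\mat{P}_a & (\delta/\kappa)\,\mat{T}_a\mat{Q}\\
0 & \mat{R}_a
\end{bmatrix} \enspace.
\end{equation*}
Let $y_0(x) = \tau_x|h(x)|/4$ on $X_0$ and $y_0=0$ elsewhere in $U$. Take
$\ainf = \frac12(y_0,\chi_\epsilon)$, and let $\azero$ be the functional
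$(y,\phi)\mapsto y(\epsilon)$. This WFA computes a function
$f\in\cA_{\infty,p,1}$. Expanding the triangular product and using
\eqref{eq:tree}, we find for $x\in X$ that
\begin{equation*}
f(x) = \frac{1}{2(1+\delta)^{|x|}}
\Big(y_0(x) + \frac{\delta}{\kappa}\sum_{uav=x}\mat{T}_a(u,v)\Big) \enspace.
\end{equation*}
The sum is $0$ for $x\in X_0$ and $\tau_x|h(x)|$ otherwise. Therefore
$\tau_x f(x)\geq\delta|h(x)|/(8e\kappa)$ for all $x \in X$.

Finally, the sums $\xi_x = \sum_{i\colon x_i=x}\sigma_i$ have the same joint
law as $\tau_x|\xi_x|$, with $\tau$ independent of $\xi$. We choose the
function $f$ above when \eqref{eq:good} holds, and $f=0$ otherwise. By
\eqref{eq:scale} and Khintchine's inequality,
\begin{equation*}
m\,\hfR_S(\cAi)
\geq \frac{\delta}{16e\kappa}\sum_{x\in X} r^{|x|+2}\,\E|\xi_x|\;|h(x)|
\geq \frac{\delta\,\Gamma^*}{16\sqrt2\,e\kappa} \enspace.
\end{equation*}
Since $\Gamma^*\geq\delta\,\Gamma_S$, the proof of Theorem~\ref{thm:data} is
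complete.

\section{Distribution-Free Rademacher Complexity Bounds}
\label{sec:free}

We now turn to the worst sample, for which the gap in Theorem~\ref{thm:data}
can be removed. The strings of length $t$ will contribute $\Psi(m,k^t)$, where
\begin{equation*}
\Psi(m,K) = \min\left\{ \frac{K^{1/2-\rho}}{\sqrt m},\ \
\Big(\frac{K}{m^2}\Big)^{\rho},\ \ 1\right\} \enspace.
\end{equation*}
The three expressions attain the minimum for $K\leq m$, for
$m\leq K\leq m^2$, and for $K\geq m^2$, respectively.

\begin{theorem}
\label{thm:free}
Let $1\leq p\leq2$, $0<r\leq1$, $0 \leq L\leq\infty$ and $5m\leq n\leq\infty$.
Then the class $\cF = \cA_{n,p,r}$ satisfies
\begin{equation*}
\sup_{t\leq L} r^{t+2}\,\Psi(m,k^t)
\ \lesssim_{p,k}\ \cE_{m,L}(\cF)
\ \leq\ 2\,\fR_{m,L}(\cF)
\ \lesssim_{p,k}\ \sum_{t\leq L} r^{t+2}\,\Psi(m,k^t) \enspace.
\end{equation*}
\end{theorem}

We first derive the results announced in the introduction.

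\begin{corollary}
\label{cor:rate}
Let $r=k^{-\theta}$ with $\theta>0$, and let $5m\leq n\leq\infty$. If
$\theta\notin\{\rho,\frac12-\rho\}$, then
\begin{equation*}
\cE_{m,\infty}(\cA_{n,p,r}) \ \asymp_{p,k,r}\ \fR_{m,\infty}(\cA_{n,p,r})
\ \asymp_{p,k,r}\ m^{-\min\{2\theta,\ \theta+\rho,\ 1/2\}} \enspace.
\end{equation*}
For the excluded values of $\theta$, the lower bounds still hold, and the
upper bounds hold with an extra factor $\log(2m)$.
\end{corollary}
\begin{proof}
As a function of a real $t\geq0$, the base-$k$ logarithm of
$k^{-\theta t}\Psi(m,k^t)$ is concave and piecewise linear. Its slopes are
$\frac12-\rho-\theta$, $\rho-\theta$ and $-\theta$, with breaks at $\log_k m$
and $2\log_k m$. At $t=0$ and at the two breaks, $k^{-\theta t}\Psi(m,k^t)$
equals $m^{-1/2}$, $m^{-\theta-\rho}$ and $m^{-2\theta}$. Its maximum is the
largest of these values, and rounding $t$ costs a constant factor. If no slope
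vanishes, the terms decay geometrically away from the maximum. Otherwise there
is also a flat stretch of length at most $2\log_k m$.
\end{proof}

\begin{corollary}
\label{cor:one}
For $L<\infty$ and $5m\leq n\leq\infty$,
\begin{equation*}
\cE_{m,L}(\cA_{n,p,1}) \ \asymp_{p,k}\ \fR_{m,L}(\cA_{n,p,1})
\ \asymp_{p,k}\ \Psi(m,k^L) \enspace.
\end{equation*}
Moreover, for $1<p\leq2$ there is $c_p>0$ such that, for $0<\gamma\leq c_p$,
\begin{equation*}
\mathrm{fat}_{\gamma,L}(\cA_{\infty,p,1}) \ \asymp_{p,k}\
\min\left\{k^L,\ k^{L/2}\,\gamma^{-(q+2)/2}\right\} \enspace.
\end{equation*}
\end{corollary}
\begin{proof}
The Rademacher complexity is at most $1$. Each expression in $\Psi(m,k^t)$
that is not identically $1$ grows geometrically with $t$, so its sum over
$t\leq L$ is of the order of its last term. This gives the first claim.

A $\gamma$-shattered set of size $d$ has empirical Rademacher complexity at
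least $\gamma$. Hence $\gamma\lesssim_{p,k}(k^L/d^2)^\rho$, and trivially
$d\leq2k^L$. The matching lower bound is Lemma~\ref{lem:shatter} below, with
$t=L$ and $\lambda=\min\{c_p/\gamma,k^{\rho L}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

The middle inequality is \eqref{eq:erm}. For the upper bound, we partition the
sample by length, use \eqref{eq:scale}, and apply the following lemma to each
part.

\begin{lemma}
\label{lem:length}
If $S$ consists of $m'\leq m$ strings of length $t$, then
$m'\,\hfR_S(\cA_{\infty,p,1})\lesssim_{p,k} m\,\Psi(m,k^t)$.
\end{lemma}
\begin{proof}
Let $K=k^t$. Since $|f|\leq1$, the left side is at most
$\sum_x\sqrt{s_x}\leq\min\{m,\sqrt{Km}\}$. This settles the cases $p=1$ and
$K\geq m^2$.

Otherwise, cut all strings at one position. There are then $N_1$ possible
prefixes and $N_2=K/N_1$ possible suffixes, and $N_1$ can be any power of $k$
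in $[1,K]$. The rows of $\mC$ satisfy
$\sum_u\norm{\mC(u,\cdot)}_2\leq\sqrt{N_1m}$. If $m_v$ examples have suffix
$v$, then column $v$ has $\ell_2$ norm $\sqrt{m_v}$ and at most
$\min\{N_1,m_v\}$ nonzero entries. By the Cauchy--Schwarz inequality,
\begin{equation*}
\norm{\mC(\cdot,v)}_{[p]}\lesssim_p\min\{N_1,m_v\}^{1/2-1/q}\sqrt{m_v} \enspace.
\end{equation*}
Summing over $v$ with H\"older's inequality, Lemma~\ref{lem:split} gives
\begin{equation*}
m'\,\hfR_S(\cA_{\infty,p,1}) \lesssim_p \sqrt{N_1m}
+ \min\left\{N_1^{1/2-1/q}\sqrt{N_2m},\ \ N_2^{1/q}m^{1/p}\right\} \enspace.
\end{equation*}
If $K\leq m$, take $N_1\asymp_k K^{q\rho}$, so that $N_2\asymp_k K^{2\rho}$.
The first option in the minimum gives a total of order
$\sqrt m\,K^{q\rho/2} = \sqrt m\,K^{1/2-\rho}$. If $m\leq K\leq m^2$, put
$\eta=(K/m^2)^\rho$. Then $m\eta^2 = m^{1-4\rho}K^{2\rho}$ lies in $[1,K]$.
Take $N_1\asymp_k m\eta^2$, so that $N_2\asymp_k m\eta^q$. The second option
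gives a total of order $m\eta$.
\end{proof}

For the lower bound, we build layered automata that store one sign matrix for
each repeated block $ww$ in the middle of a string.

\begin{lemma}
\label{lem:shatter}
For $1<p\leq2$ there is $c_p\in(0,1]$ with the following property. Let
$t\geq0$ be an integer, $1\leq\lambda\leq k^{\rho t}$, and
$d=k^{t/2}\lambda^{(q+2)/2}$. For some $n\leq5d$, the class $\cA_{n,p,1}$
exactly $(c_p/\lambda)$-shatters at least $d/(2k^{3/2})$ strings, all of the
same length, which is at most $t$.
\end{lemma}
\begin{proof}
Put $i=\lfloor q\log_k\lambda\rfloor$ and $j=\lfloor2\log_k\lambda\rfloor$, so
that $j\leq i$ and $i+j\leq t$. Put $l=\lfloor(t-i-j)/2\rfloor$. Then
$dk^{-3/2}\leq k^{i+j+l}\leq d$. We consider the strings $uwwv$ with
$u\in\Sigma^i$, $w\in\Sigma^l$ and $v\in\Sigma^j$.

Chevet's inequality \cite{lt} states that an $N'\times N$ standard Gaussian
matrix has expected $2\to q$ norm at most $\sqrt N+\sqrt q\,(N')^{1/q}$. By
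Markov's inequality, more than half of the sign matrices indexed by
$\Sigma^i\times\Sigma^j$ therefore have $2\to q$ norm at most
\begin{equation*}
\kappa = 3\sqrt{\pi/2}\,(1+\sqrt q)\,\lambda \enspace.
\end{equation*}
Call these matrices \emph{good}. By the Sauer--Shelah lemma, a family
containing more than half of $\{\pm1\}^M$ takes all sign patterns on some set
of at least $M/2$ coordinates. So there is
$I\subseteq\Sigma^i\times\Sigma^j$ with $|I|\geq k^{i+j}/2$ on which good
matrices take all sign patterns. Let
\begin{equation*}
X=\{uwwv\colon(u,v)\in I,\ w\in\Sigma^l\} \enspace.
\end{equation*}
Given $\tau\in\{\pm1\}^X$, choose for each $w$ a good matrix $\mat{T}_w$ with
$\mat{T}_w(u,v)=\tau_{uwwv}$ on $I$.

Let $N=k^j$, identify $\Sigma^j$ with $\Z_N$ by base-$k$ notation, and let
$E=L_q(\Z_N)$. Consider the real function
\begin{equation*}
b(z)=N^{-1/2}\sum_{y\in\Z_N}\zeta_y\exp(2\pi\sqrt{-1}\,yz/N) \enspace,
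\end{equation*}
where the uniform signs $\zeta_y$ satisfy $\zeta_y=\zeta_{-y}$ and are
otherwise independent. All Fourier coefficients of $b$ have modulus
$N^{-1/2}$, so its translates $b_v=b(\cdot-v)$ are orthonormal in $L_2(\Z_N)$.
Each $b(z)$ is a weighted sum of independent signs with variance at most $2$.
By Khintchine's inequality, we can fix $\zeta$ so that
$\norm{b}_E\leq\sqrt{2q}$.

Define $\mat{T}\colon\ell_q(\Sigma^l;E)\to\ell_q(\Sigma^{i+l})$ by
\begin{equation*}
\mat{T}(\ve_w\otimes\phi) =
\sum_{u,v}\mat{T}_w(u,v)\,\langle\phi,b_v\rangle_{L_2}\,\ve_{uw} \enspace.
\end{equation*}
This map is block diagonal in $w$. Since
$\norm{(\langle\phi,b_v\rangle)_v}_2=\norm{\phi}_{L_2}\leq\norm{\phi}_E$, its
norm is at most $\kappa$.

The layered WFA starts from $\ainf=b/\sqrt{2q}\in E$ and acts on it from right
to left as follows.
\begin{enumerate}
\item Each of the last $j$ symbols translates by its digit times its place
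value. After $v$ is read, the vector is $b_v/\sqrt{2q}$.
\item Each of the next $l$ symbols $a$ applies the isometric embedding
$\ve_y\otimes\phi\mapsto\ve_{ay}\otimes\phi$ of $\ell_q(\Sigma^s;E)$ into
$\ell_q(\Sigma^{s+1};E)$. After $wv$ is read, the vector is
$\ve_w\otimes b_v/\sqrt{2q}$.
\item The contraction $\mat{T}/\kappa$ is applied. It reads no symbol, and is
merged into the next map, or into $\azero$ if there is none.
\item Each of the remaining $i+l$ symbols $a$ applies the contraction
$\ve_{ya'}\mapsto\mathbb{I}[a=a']\,\ve_y$ from $\ell_q(\Sigma^{s+1})$ to
$\ell_q(\Sigma^s)$. Reading $uw$ thus extracts the coordinate $uw$, which is
the output.
\end{enumerate}
On $x\in X$ the output is $\tau_x/(\kappa\sqrt{2q})$, which has the form
$c_p\tau_x/\lambda$. The number of states is at most
$(j+1)k^j+2k^{j+l}+2k^{i+l}$. Since $j+1\leq k^i$, this is at most
$5k^{i+j+l}\leq5d$.
\end{proof}

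To finish, fix $t\leq L$ and let $K=k^t$. Suppose first that $p>1$. If
$K>m^2$, replace $t$ by $\lfloor2\log_k m\rfloor$. This changes $\Psi(m,K)$ by
a factor at most $k$ and does not decrease $r^{t+2}$, so we may assume
$K\leq m^2$. Apply Lemma~\ref{lem:shatter} with
\begin{equation*}
\lambda=K^\rho,\ d=K \quad\text{if } K\leq m, \qquad\quad
\lambda=(m^2/K)^\rho,\ d=m \quad\text{if } m\leq K\leq m^2 \enspace.
\end{equation*}
In both cases $5m$ states suffice, and $\lambda^{-1}\sqrt{d/m}=\Psi(m,K)$. By
\eqref{eq:scale}, the same strings are exactly shattered by $\cF$ with margin
at least $r^{t+2}c_p/\lambda$. Lemma~\ref{lem:assouad} now gives
$\cE_{m,L}(\cF)\gtrsim_{p,k}r^{t+2}\Psi(m,K)$.

For $p=1$, let $t'=\min\{t,\lfloor\log_k m\rfloor\}$. By \eqref{eq:tree}, the
set $\Sigma^{t'}$ is exactly $1$-shattered with at most $2m$ states, and we
conclude in the same way. This proves Theorem~\ref{thm:free}.

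\section{Learning and Sample Complexity Bounds}
\label{sec:learn}

Inserting Theorem~\ref{thm:data} and Corollaries~\ref{cor:rate}
and~\ref{cor:one} into the standard Rademacher generalization bounds
\cite{mrt} gives guarantees in which the number of states does not appear.

\begin{theorem}
Let $1<p\leq2$ and $\delta\in(0,1)$. Let $\ell$ take values in $[0,M]$ and be
$\mu$-Lipschitz in its first argument, and let $S$ consist of $m$ i.i.d.\
examples from $D$. Each of the following holds with probability at least
$1-\delta$, for all $f\in\cAi$ at once.
\begin{enumerate}
\item For any fixed $r>0$,
\begin{equation*}
\fL_D(f)\leq\hfL_S(f)+C_p\,\mu\,(\log(2m))^{1/q}\,\frac{\Gamma_S}{m}
+3M\sqrt{\frac{\log(2/\delta)}{2m}} \enspace.
\end{equation*}
\item If $r=k^{-\theta}<1$ and $\theta\notin\{\rho,\frac12-\rho\}$,
\begin{equation*}
\fL_D(f)\leq\hfL_S(f)+C_{p,k,r}\,\mu\,m^{-\min\{2\theta,\,\theta+\rho,\,1/2\}}
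+M\sqrt{\frac{\log(1/\delta)}{2m}} \enspace.
\end{equation*}
\item If $r=1$ and the strings drawn from $D$ have length at most $L$,
\begin{equation*}
\fL_D(f)\leq\hfL_S(f)+C_{p,k}\,\mu\,\Psi(m,k^L)
+M\sqrt{\frac{\log(1/\delta)}{2m}} \enspace.
\end{equation*}
\end{enumerate}
\end{theorem}

By the lower bounds on $\cE_{m,L}$, no algorithm improves on the last two
rates for the absolute loss. In particular, let $1<p\leq2$ and let
$\varepsilon$ be smaller than a constant depending on $p$ and $k$. The number
of examples necessary and sufficient to compete with $\cA_{\infty,p,1}$ on
$\Sigma^{\leq L}$, with expected excess risk $\varepsilon$, is of order
\begin{equation*}
\min\left\{\frac{k^{L/2}}{\varepsilon^{(q+2)/2}},\ \
\frac{k^{Lq/(q+2)}}{\varepsilon^2}\right\} \enspace.
\end{equation*}
This is $k^{L/2}/\varepsilon^2$ for the spectral norm, compared with
$k^L/\varepsilon^2$ for $p=1$.

\section{Conclusion}

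We determined how much a bound on the weights of a WFA constrains it when
states are free. The choice of norm, which parameter counting does not see,
decides the answer. For $p\in\{1,\infty\}$, the only constraint on a finite
sample is the size of the outputs. For all other $p$, strings that share
prefixes and suffixes constrain one another, and this lowers the capacity at
constant margin to its square root.

Three gaps remain. At $\theta\in\{\rho,\frac12-\rho\}$, our upper and lower
rates differ by a logarithm. We do not know how much of the factor $(L_S+1)^2$
in Theorem~\ref{thm:data} is necessary. Finally, the bound of \cite{bm16} is
informative when $n$ is below roughly $\sqrt{m/k}$, whereas ours are shown to
be optimal for $n\geq5m$. The exact dependence on $n$ between these two
regimes is open.

\end{document}
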